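\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oV}{\overline{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}

\title{Value of History with Many States:\\ Sharp Rates, Projective Planes, and Markets for History}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sato and Shimizu show that, with two equally likely states, the value of history in social learning is maximized by a mixture of full and no information. We study $n$ equally likely states, with agents who want to match the state, under the same equilibrium selection. For every $n\ge3$, mixtures fail to maximize the second agent's value. For each fixed agent $i\ge2$, the supremum of the value of history is $1-\Theta(n^{-h/(h+1)})$ as $n\to\infty$, where $h=\lfloor i/2\rfloor$. When $n=k^2-k+1$ with $k\ge3$, the second agent's value is at most $(1-1/k)^2$. Equality holds exactly when each signal is a uniformly random line through the state in a projective plane of order $k-1$.

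We then turn to markets for history. If such a plane exists and the discount factor is at most $1-1/k$, these structures are exactly the seller's optima under dynamic pricing. For any fixed discount factor, seller-optimal information leaves buyers a surplus of order $n^{-1/2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

People who learn from the choices of others often face many alternatives. A firm selects one of many technologies, and a physician selects one of many diagnoses. A past choice can then be useful even when it is probably wrong, because it indicates which alternatives the chooser had ruled out. To decide whether a record of such choices is worth keeping, or what it can be sold for, one needs to know how much it can add to private information.

\citet{SSa} call this addition the \emph{value of history}. Their model has two equally likely states and two actions. Their main theorem shows that every information structure is dominated, in the value of history of every agent, by a mixture of full and no information. If a correct action pays one and a wrong action pays zero, it follows that the second agent gains at most $1/8$ from history.

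We keep this payoff and the uniform prior, and allow any number $n$ of states. The question is the same: \emph{how large can the value of history be, and which signals make it largest?} Two difficulties are new. Inconclusive signals can be strong complements, since they may exclude different states. Also, an agent's knowledge need not fit into an action that is optimal for her, so an upper bound derived from observable signals need not be attainable.

Theorem~\ref{thm:main} gives three answers. First, for every $n$ the value of history is bounded by means of signals that name a list of equally likely candidates. For $n=2$ this is the dominance result of Sato and Shimizu. For every $n\ge3$, their mixtures fail to be optimal already for the second agent.

Second, we find the sharp rate for every fixed agent $i\ge2$. As $n$ grows, the supremum of her value of history is
\[
1-\Theta\bigl(n^{-h/(h+1)}\bigr),\qquad h=\lfloor i/2\rfloor .
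\]
History can therefore account for almost all of her payoff, whereas under mixtures its value stays bounded away from one. The exponent improves only at every second agent: it is $1/2$ for agents 2 and 3, $2/3$ for agents 4 and 5, and so on. We obtain the exact leading constant for agent 2, and bounds within about three percent of each other for every odd $i$.

Third, for $n=k^2-k+1$ with $k\ge3$, the second agent's value is at most $(1-1/k)^2$, and the structures attaining this bound are exactly those given by projective planes of order $k-1$. With seven states, the Fano plane yields $4/9$, while the best mixture yields $3/14$.

These results carry over to a monopolist who sells access to history. When a plane exists and the discount factor is at most $1-1/k$, the planes are the seller's optimal information structures. With many states, the seller prefers signals that are nearly worthless alone and nearly conclusive in pairs.

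\subsection{Related Literature}

The closest work is \citet{SSa}, from which we take the definitions and the market model. We also follow its method of splitting signals without changing their stand-alone value, and the comparison with observable signals in \citet{SSb}. Splitting beliefs to the extreme points of the regions where an action is optimal is familiar from persuasion \citep{LM}. Our additions are a lower bound on the error that remains after repeated signals, a finer bound that uses the coarseness of actions, and equilibria that match these bounds.

The model is that of \citet{Ban}, \citet{BHW}, and \citet{SmS}. Work on many states, including \citet{AM}, \citet{KLLR}, and \citet{Chen}, asks whether learning occurs in the long run. We instead fix an agent and optimize over signals.

Complementarity of signals is studied by \citet{BHK}. In information theory, \citet{Land} show that erasure channels are extremal for combining information about a binary input. Our inequality \eqref{eq:comp} is the known composition bound for maximal leakage \citep[see][]{IWK}, and \citet{Wu} study many observations from a fixed channel. Our polynomial signals are those of \citet{RS} and \citet{Sha}. The point to be proved here is that self-interested actions can transmit them. Projective planes also attain a square-root bound in a different guessing problem, that of message authentication \citep{GMS}.

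On markets for information, see \citet{BB}. Recently, \citet{KS} study the sale of direct information when buyers' actions are public, and \citet{KL} study how a paywall affects who contributes to a record. We ask which private signals make the record most valuable.

\section{Model}\label{sec:model}

The state $\omega$ is uniformly distributed on a set $\Omega$ with $n\ge2$ elements. Agents $i=1,2,\dots$ move in order. Agent $i$ sees the earlier actions and a private signal, and chooses $a_i\in\Omega$. She earns one if $a_i=\omega$ and zero otherwise.\footnote{For $n=2$, this is the model of \citet{SSa} with payoff differences doubled.} Given the state, signals are independent draws from an information structure $\pi:\Omega\to\Delta(S)$, where $S$ is finite. Strategies may be mixed, and we identify structures that induce the same distribution of private beliefs.

Let $V_i(\pi,\sigma)$ be the expected payoff of agent $i$ under the profile $\sigma$. A profile is an equilibrium if no agent can raise her expected payoff by changing her own strategy. Define
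\[
\oV_i(\pi)=\frac1n\sum_{s_1,\dots,s_i}\max_{x\in\Omega}\prod_{j=1}^i\pi(s_j|x),
\qquad V(\pi)=\oV_1(\pi)\ge\frac1n .
\]
Thus $V(\pi)$ is the payoff from one signal, and $\oV_i(\pi)$ is the payoff from seeing $i$ signals. The latter is nondecreasing in $i$ and cannot rise when $\pi$ is garbled. Someone who sees the signals can simulate the play, so
\begin{equation}\label{eq:bench}
V_i(\pi,\sigma)\le\oV_i(\pi)\quad\text{for every profile }\sigma .
\end{equation}
We omit $\pi$ when it is clear. Asymptotic statements refer to $n\to\infty$, with the agent and the market parameters fixed.

\section{Value of History}\label{sec:value}

\begin{definition}[\citealp{SSa}]\label{def:value}
Let $B^1(\pi)$ be the set of equilibria, and let $B^{i+1}(\pi)$ be the set of maximizers of $V_i(\pi,\cdot)$ on $B^i(\pi)$. The \emph{value of history for agent $i$} and the \emph{social value of history} are
\[
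\cV_i(\pi)=\max_{\sigma\in B^i(\pi)}V_i(\pi,\sigma)-V(\pi),
\qquad
\cV(\pi)=(1-\delta)\sum_{i\ge1}\delta^{i-1}\cV_i(\pi),
\]
where $\delta\in(0,1)$.
\end{definition}

Note that $\cV_1=0$. We write $M_i(n)=\sup_\pi\cV_i(\pi)$.

\begin{definition}
A \emph{list structure} is given by weights $w_T\ge0$ on the nonempty sets $T\subseteq\Omega$, with $\sum_{T\ni x}w_T=1$ for every $x$. In state $x$, the signal is the set $T\ni x$ with probability $w_T$. Sets of positive weight are called \emph{lists}.
\end{definition}

After seeing a list, an agent regards its members as equally likely. A \emph{mixture} of full and no information is the list structure with weight $\varepsilon$ on $\Omega$ and weight $1-\varepsilon$ on each singleton.

For another example, let $n=k^2-k+1$ with $k\ge3$. A projective plane of order $k-1$ is a family of $k$-element subsets of $\Omega$, called lines, such that each pair of states lies on exactly one line. There are then $n$ lines, with $k$ through each state. A \emph{plane structure} gives weight $1/k$ to each line of such a plane.

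Let $\stir{i}{d}$ denote the number of partitions of $i$ objects into $d$ nonempty classes.

\begin{theorem}\label{thm:main}
Consider the model with $n\ge2$ equally likely states.
\begin{enumerate}
\item For every $\pi$ there is a list structure $\pi^*$ with $V(\pi^*)=V(\pi)$ and
\[
\cV_i(\pi)\le\oV_i(\pi^*)-V(\pi^*)\quad\text{for all }i .
\]
If $n=2$, then $\pi^*$ is a mixture and the right side equals $\cV_i(\pi^*)$. If $n\ge3$, no mixture maximizes $\cV_2$.

\item Fix $i\ge2$, and put $h=\lfloor i/2\rfloor$ and $r=h/(h+1)$. Then
\[
0.97\,n^{-r}\le 1-M_i(n)\le(\kappa_i+o(1))\,n^{-r},
\]
where $\kappa_i=1$ for odd $i$ and $\kappa_i=1+\stir{2h}{h}$ for even $i$. The first inequality holds for every $n$. Moreover,
\[
M_2(n)\le\frac{\sqrt n-1}{\sqrt n+1}\quad\text{for every }n,
\qquad
M_2(n)=1-\frac{2+o(1)}{\sqrt n}.
\]

\item Let $n=k^2-k+1$ for an integer $k\ge3$. Every $\pi$ satisfies $\cV_2(\pi)\le(1-1/k)^2$, with equality if and only if $\pi$ is a plane structure. If $V(\pi)\ge1/k$, then
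\[
\cV_i(\pi)\le(1-1/k)(1-k^{1-i})\quad\text{for all }i,
\]
and a plane structure attains all these bounds at once.
\end{enumerate}
\end{theorem}

Planes exist whenever $k-1$ is a prime power, so part 3 identifies all maximizers for $n=7,13,21,31,57,\dots$. For $n=43$ no structure attains the bound, because there is no plane of order six \citep{BR}.

The proof is in the Appendix, and its idea is as follows. The shortfall $1-\cV_i$ is the sum of the stand-alone payoff $V$ and the error probability of agent $i$. Put $W=nV$. Each signal multiplies the probability of a correct guess by at most $W$. If $V$ is well below $n^{-r}$, then $W^{h+1}$ is well below $n$, so $h+1$ signals often leave a rival to the true state. Lemma~\ref{lem:error} shows that a rival then survives $h$ further signals with probability at least of order $W^{-h}>n^{-r}$. Hence the two terms cannot both be much smaller than $n^{-r}$.

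For the converse, label the states by polynomials of degree at most $h$ over a finite field, and let a signal be the value at a random point. An early agent is indifferent among many polynomials. She chooses one whose top coefficient is her evaluation point, and so discloses her whole signal at no cost to herself (Lemma~\ref{lem:poly}).

Under a plane structure, the first action discloses a line, and any other line through the state identifies it. Our bounds on $\oV_2$ prove optimality except for a short interval of values of $V$ just above $1/k$. On that interval we use the fact that agent 2 sees an action rather than a signal (Lemma~\ref{lem:window}).

Planes also maximize the social value when the discount factor is not too large.

\begin{proposition}\label{prop:social}
Let $n=k^2-k+1$ with $k\ge3$, and let $\delta\le1-1/k$. Then
\[
\cV(\pi)\le\frac{\delta(k-1)^2}{k(k-\delta)},
\]
with equality if and only if $\pi$ is a plane structure.
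\end{proposition}

\begin{proof}
The right side is the discounted average of $P_i=(1-1/k)(1-k^{1-i})$. If $V\ge1/k$, the claim follows from part 3 of Theorem~\ref{thm:main}. Suppose that $\Delta=1/k-V>0$. By \eqref{eq:small} in the Appendix and $nV\ge1$,
\[
\cV_2\le V(nV-1)=P_2-\Delta(n/k+nV-1)\le P_2-\Delta n/k .
\]
In \eqref{eq:rho} we have $\rho>1/k$, so $\cV_i\le(1-V)(1-k^{1-i})\le P_i+\Delta$ for $i\ge3$. Hence $\cV$ minus the claimed bound is at most $\delta\Delta[\delta-(1-\delta)n/k]$. This is negative because $\delta/(1-\delta)\le k-1<n/k$.
\end{proof}

\begin{corollary}\label{cor:social}
For every fixed $\delta\in(0,1)$,
\[
\sup_\pi\cV(\pi)=\delta-\frac{\delta(2-\delta)+o(1)}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
We have $\delta-\cV=(1-\delta)\sum_{i\ge2}\delta^{i-1}(1-\cV_i)$. Under the structure of Lemma~\ref{lem:poly} with $h=1$, the value $\cV_i$ is nondecreasing in $i$. The sum is then at most $[2\delta(1-\delta)+\delta^2+o(1)]/\sqrt n$.

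Conversely, \eqref{eq:bench} gives $\delta-\cV\ge\delta^2V+\delta(1-\delta)(V+1-\oV_2)$. Along any sequence with $\cV\to\delta$ we have $\oV_2\to1$, so $V\ge(1-o(1))/\sqrt n$ by \eqref{eq:small}. Also $V+1-\oV_2\ge2/(\sqrt n+1)$ by \eqref{eq:B}.
\end{proof}

Our constructions use the uniform prior and favorable tie-breaking. The next result, proved in the Appendix, shows that no other prior improves the rate, and that the rate does not depend on the equilibrium selection.

\begin{proposition}\label{prop:robust}
Fix $i\ge2$, and let $r$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Under any prior on $n$ states, every $\pi$ and every profile $\sigma$ satisfy $V_i(\pi,\sigma)-V(\pi)\le1-0.97\,r\,n^{-r}$, where payoffs are computed under that prior.
\item Under the uniform prior, there are structures $\pi_n$ such that every equilibrium $\sigma$ satisfies $V_i(\pi_n,\sigma)-V(\pi_n)\ge1-O(n^{-r})$. For odd $i$, the bound is $1-(1+o(1))n^{-r}$.
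\end{enumerate}
\end{proposition}

\section{Application: Markets for History}\label{sec:market}

\subsection{Set-Up}

In the market of \citet{SSa}, a monopolist records the actions of her customers and posts a price for the record in each period. A buyer decides whether to pay before his signal arrives. In their equilibrium, buyer $i$ purchases at the price $\cV_i(\pi)$. We adopt the resulting surpluses as our objectives. The seller receives $\cV(\pi)$, buyers receive $V(\pi)$, and the social surplus is
\[
\cV^*(\pi)=\alpha V(\pi)+(1-\alpha)\cV(\pi),\qquad\alpha\in[0,1).
\]
The case $\alpha=0$ is the seller's own problem.

\subsection{Optimal Information Structures}

Full information is best for buyers. Proposition~\ref{prop:social} identifies all of the seller's optima when a plane exists and $\delta\le1-1/k$, and Corollary~\ref{cor:social} gives her revenue for large $n$. For the social surplus there are two regimes.

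\begin{proposition}\label{prop:market}
If $\delta\le\alpha/(1-\alpha)$, full information maximizes $\cV^*$ for every $n$. If $\delta>\alpha/(1-\alpha)$, then
\[
\sup_\pi\cV^*(\pi)=(1-\alpha)\delta-\Theta(n^{-1/2}),
\]
and any sequence of structures within $O(n^{-1/2})$ of this supremum gives buyers a surplus of $\Theta(n^{-1/2})$.
\end{proposition}

\begin{proof}
Let $e_i=1-V-\cV_i\ge1-\oV_i\ge0$. Then
\[
(1-\alpha)\delta-\cV^*=[(1-\alpha)\delta-\alpha]V+(1-\alpha)(1-\delta)\sum_{i\ge2}\delta^{i-1}e_i .
\]
If the bracket is nonpositive, full information minimizes every term. Suppose that it is positive. Since $\cV^*\ge(1-\alpha)\cV$, Corollary~\ref{cor:social} shows that the right side can be made $O(n^{-1/2})$. Whenever it is of this order, $V=O(n^{-1/2})$ and $\oV_2\to1$. Then \eqref{eq:small} gives $V\ge(1-o(1))n^{-1/2}$, which proves both claims.
\end{proof}

The threshold for $\delta$ is the one that Sato and Shimizu find with two states. In their model, the optimal signal moves away from full information continuously as $\delta$ passes it. In the limit of many states, the buyers' surplus drops from one to zero.

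\subsection{Sticky Prices Model}

When the price can be revised only once every $t$ periods, the seller's surplus in \citet{SSa} is $\cV_S(\pi|t)=(1-\delta^t)\sum_{l\ge0}\delta^{lt}\cV_{lt+1}(\pi)$. The first $t$ buyers pay nothing, so buyer $t+1$ determines the rate.

\begin{proposition}\label{prop:sticky}
Fix $t\ge1$ and $\delta\in(0,1)$, and let $h=\lfloor(t+1)/2\rfloor$. Then
\[
\sup_\pi\cV_S(\pi|t)=\delta^t-\Theta\bigl(n^{-h/(h+1)}\bigr).
\]
\end{proposition}

\begin{proof}
We have $\delta^t-\cV_S=(1-\delta^t)\sum_{l\ge1}\delta^{lt}(1-\cV_{lt+1})$. This is at least $(1-\delta^t)\delta^t(1-M_{t+1}(n))$. Under the structure of Lemma~\ref{lem:poly}, it is at most $\delta^t(1-\cV_{t+1})$. Theorem~\ref{thm:main} and that lemma give the two orders.
\end{proof}

\appendix
\section{Omitted Proofs}

We establish five lemmas and then prove Theorem~\ref{thm:main} and Proposition~\ref{prop:robust}. For a list structure, let $T_j$ be the list of agent $j$, and put
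\[
I_j=T_1\cap\dots\cap T_j,\qquad \lambda_{xy}=\sum_{T\ni x,y}w_T .
\]
The likelihood of $(T_1,\dots,T_j)$ is constant on $I_j$ and zero elsewhere. The posterior is therefore uniform on $I_j$, and
\begin{equation}\label{eq:list}
\oV_j=\E\frac1{|I_j|}=\frac1n\sum_{T_1\cap\dots\cap T_j\ne\emptyset}w_{T_1}\cdots w_{T_j}.
\end{equation}
In particular, $\sum_Tw_T=nV$.

\begin{lemma}\label{lem:split}
Every $\pi$ is a garbling of a list structure $\pi^*$ with $V(\pi^*)=V(\pi)$ and $\lambda_{xy}=\sum_s\min\{\pi(s|x),\pi(s|y)\}$. If all lists of $\pi^*$ have the same size, then $\pi=\pi^*$.
\end{lemma}

\begin{proof}
For nonempty $T$, let $w_{s,T}$ be the length of the set of levels $v>0$ at which $\{x:\pi(s|x)\ge v\}=T$. Put $w_T=\sum_sw_{s,T}$. Then $\pi(s|x)=\sum_{T\ni x}w_{s,T}$. Hence the weights $w_T$ define a list structure, and sending $T$ to $s$ with probability $w_{s,T}/w_T$ produces $\pi$. The two identities follow by summing
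\[
\sum_Tw_{s,T}=\max_x\pi(s|x),\qquad
\sum_{T\ni x,y}w_{s,T}=\min\{\pi(s|x),\pi(s|y)\}
\]
over $s$. For fixed $s$, the sets with $w_{s,T}>0$ are nested. If they have equal size, there is at most one, and $s$ induces the uniform belief on it.
\end{proof}

Under a list structure, call a profile \emph{efficient} if $a_j\in I_j$ almost surely for all $j$.

\begin{lemma}\label{lem:efficient}
If a list structure has an efficient profile, then $\cV_i=\oV_i-V$ for all $i$. Such a profile exists in the following cases.
\begin{enumerate}
\item[(a)] The structure is a mixture. Then $\cV_i=(1-1/n)(\varepsilon-\varepsilon^i)$.
\item[(b)] Every list has size $k$ and weight $1/k$, and distinct lists share at most one state. Then $\cV_i=(1-1/k)(1-k^{1-i})$.
\end{enumerate}
\end{lemma}

\begin{proof}
An efficient profile gives every agent the bound in \eqref{eq:bench}. It is therefore an equilibrium and belongs to every $B^i$.

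In case (a), an agent who sees a singleton chooses its element. Any other agent repeats the preceding action, or chooses arbitrarily if she is first. This is efficient, and $1-\oV_i=(1-1/n)\varepsilon^i$.

In case (b), the incidence graph of states and lists is $k$-regular and bipartite. By Hall's theorem, there is a bijection $\phi$ from lists to states with $\phi(T)\in T$. Agent 1 chooses $\phi(T_1)$, which discloses $T_1$. A later agent with $T_j\ne T_1$ chooses the only element of $T_1\cap T_j$, which is $\omega$. If $T_j=T_1$, then $I_j=I_{j-1}$ and she repeats the preceding action. This is efficient, and $1-\oV_i=(1-1/k)k^{1-i}$.
\end{proof}

\begin{lemma}\label{lem:error}
For every list structure and all $1\le j<i$,
\begin{align}
\oV_j&\le n^{j-1}V^j,\label{eq:comp}\\
1-\oV_i&\ge(1-\oV_j)\left(\frac{1-\oV_j}{(n-1)\oV_j}\right)^{(i-j)/j}.\label{eq:error}
\end{align}
If $V<1$ and \eqref{eq:error} is an equality for $(i,j)=(2,1)$, then all lists have size $1/V$ and equal weight, and each pair of states lies in exactly one list.
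\end{lemma}

\begin{proof}
Dropping the restriction on the sum in \eqref{eq:list} gives \eqref{eq:comp}.

Put $K=|I_j|$ and $\theta=j/i$, and let $\E_x$ denote expectation in state $x$. In that state, each new list contains $y$ with probability $\lambda_{xy}$. Summing over ordered pairs,
\begin{equation}\label{eq:first}
1-\oV_i=\E\frac{|I_i|-1}{|I_i|}\ge\E\frac{|I_i|-1}{K}
=\frac1n\sum_{x\ne y}\lambda_{xy}^{i-j}\,\E_x\frac{\one\{y\in I_j\}}{K}.
\end{equation}
We have $\E_x\one\{y\in I_j\}=\lambda_{xy}^j$ and $j(1-\theta)=\theta(i-j)$. H\"older's inequality thus gives
\[
b_{xy}:=\E_x\frac{\one\{y\in I_j\}}{K^\theta}
\le\left(\lambda_{xy}^{i-j}\,\E_x\frac{\one\{y\in I_j\}}{K}\right)^{\theta}.
\]
By Jensen's inequality over the $n(n-1)$ pairs,
\begin{equation}\label{eq:second}
1-\oV_i\ge\frac1n\sum_{x\ne y}b_{xy}^{1/\theta}
\ge(n-1)\left(\frac{\E[(K-1)K^{-\theta}]}{n-1}\right)^{1/\theta}.
\end{equation}
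The function $\psi(v)=v^{\theta-1}-v^\theta$ is strictly convex on $(0,1]$, and $(K-1)K^{-\theta}=\psi(1/K)$. Since $\E[1/K]=\oV_j$,
\begin{equation}\label{eq:third}
\E[(K-1)K^{-\theta}]\ge\oV_j^{\,\theta-1}(1-\oV_j).
\end{equation}
Substituting into \eqref{eq:second} proves \eqref{eq:error}.

Now suppose that equality holds for $(i,j)=(2,1)$ and that $V<1$. Equality in \eqref{eq:third} makes every list have size $1/V\ge2$. Equality in \eqref{eq:second} then makes $\lambda_{xy}$ the same for all pairs, and hence positive. Equality in \eqref{eq:first} means that $|I_2|=1$ or $I_2=T_1$ almost surely, so distinct lists share at most one state. Each pair therefore lies in exactly one list, whose weight is the common value of $\lambda_{xy}$.
\end{proof}

By Lemma~\ref{lem:split}, $\oV_i(\pi)\le\oV_i(\pi^*)$. Applying Lemma~\ref{lem:error} to $\pi^*$, we obtain for \emph{every} $\pi$
\begin{align}
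\cV_2\le\oV_2-V&\le V(nV-1),\label{eq:small}\\
\cV_i\le\oV_i-V&\le(1-V)(1-\rho^{i-1}),\qquad\rho=\frac{1-V}{(n-1)V},\quad i\ge2.\label{eq:rho}
\end{align}
For $i=2$, the last bound and $nV+1/V\ge2\sqrt n$ give
\begin{equation}\label{eq:B}
\oV_2-V\le G(V):=\frac{n+1-nV-1/V}{n-1}\le\frac{\sqrt n-1}{\sqrt n+1}.
\end{equation}

\begin{lemma}\label{lem:poly}
Fix $h\ge1$. For every $n$ there is a list structure with an efficient profile such that
\[
1-\cV_i\le(\kappa_i+o(1))\,n^{-h/(h+1)}\qquad\text{for }i=2h\text{ and }i=2h+1 .
\]
\end{lemma}

\begin{proof}
First let $n=q^{h+1}$ with $q$ prime. Identify the states with the polynomials $f$ of degree at most $h$ over $\mathbb F_q$, viewed as coefficient vectors. The \emph{top coefficient} is the coefficient of degree $h$, which may be zero. The signal is $(z,f(z))$, with $z$ uniform on $\mathbb F_q$. This is a list structure with lists of size $q^h$, so $V=q^{-h}$. By interpolation, values at $h+1$ distinct points determine $f$, while values at $h$ or fewer points are consistent with every top coefficient.

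The profile has two phases. The first lasts while the predecessors' signals contain fewer than $h$ distinct points. An agent with signal $(z,y)$ chooses a polynomial that agrees with all evaluations so far, including her own, and has top coefficient $z$. Her successors read $z$ from the top coefficient and recover $y$ by evaluating her action at $z$. By induction, all signals of this phase become public, so the rule is feasible.

In the second phase, $h$ distinct points and their values are public. An agent whose point is not among these $h$ knows $f$ and chooses it. For any other agent $j$ we have $I_j=I_{j-1}$, and she repeats the preceding action. The profile is efficient.

Agent $i$ can err only if the first $i$ points take at most $h$ values. Hence
\begin{equation}\label{eq:stirling}
1-\oV_i\le\sum_{d=1}^h\stir{i}{d}\frac{q(q-1)\cdots(q-d+1)}{q^i}\le\sum_{d=1}^h\stir{i}{d}q^{d-i}.
\end{equation}
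For $i\in\{2h,2h+1\}$, this gives
\begin{equation}\label{eq:block}
q^{h+1}(V+1-\oV_i)\le\kappa_iq+C,
\end{equation}
where $C\ge0$ depends only on $h$. Inequality \eqref{eq:block} also holds for a single state, with $q=1$.

For general $n$, divide the states into blocks. When $N$ states remain, remove a block of $q^{h+1}$ states, where $q$ is the largest integer that is prime or one and satisfies $q^{h+1}\le N$. By Bertrand's postulate, this removes at least a fraction $2^{-(h+1)}$ of the remainder. So there are $O(\log n)$ blocks, and the values of $q$ used for a remainder of $N$ states sum to $O(N^{1/(h+1)})$. By the prime number theorem, only $o(n)$ states remain after the first block. All the values of $q$ therefore sum to $(1+o(1))n^{1/(h+1)}$.

Use the above lists and profile within each block. Every list identifies its block, so the combined profile is efficient. Summing \eqref{eq:block} over blocks gives $n(1-\cV_i)\le(\kappa_i+o(1))n^{1/(h+1)}$.
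\end{proof}

\begin{lemma}\label{lem:window}
Let $n=k^2-k+1$ with $k\ge3$. If $1/k<V(\pi)\le k/n$, then $\cV_2(\pi)<(1-1/k)^2$.
\end{lemma}

\begin{proof}
Put $d=k-nV\in[0,1-1/k)$, and fix an equilibrium $\sigma$.

\emph{Step 1: the gain from switching.} Let $p_{ax}$ be the probability that agent 1 chooses $a$ in state $x$, and let $w$ and $\lambda$ belong to $\pi^*$. Agent 1 chooses $a$ only after signals $s$ for which $a$ maximizes $\pi(s|\cdot)$. With Lemma~\ref{lem:split}, this gives
\[
p_{ax}\le p_{aa},\qquad p_{ax}\le\lambda_{ax},\qquad
\sum_ap_{aa}=nV,\qquad\sum_a\sum_{x\ne a}p_{ax}=n(1-V).
\]
Giving agent 2 a signal from $\pi^*$, with the behavior of agent 1 fixed, cannot hurt her. Thus
\[
nV_2(\pi,\sigma)\le\sum_a\sum_Tw_T\max_{x\in T}p_{ax}.
\]
For given $a$, the lists containing $a$ have total weight one and contribute $p_{aa}$. Assign each other list to one of its elements that maximizes $p_{ax}$, and let $c_{ax}$ be the total weight assigned to $x$. Then
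\begin{gather}
V_2(\pi,\sigma)-V\le\frac1n\sum_a\sum_{x\ne a}p_{ax}c_{ax},\label{eq:switch}\\
0\le c_{ax}\le1-\lambda_{ax}\le1-p_{ax},\qquad
\sum_{x\ne a}c_{ax}=nV-1=k-1-d.\label{eq:constraints}
\end{gather}

\emph{Step 2: a bound for each first action.} Take $\gamma\in(0,1/k]$ with $\gamma(k+\sqrt k)\le1+d$. We claim that, for every $a$,
\begin{equation}\label{eq:row}
\sum_{x\ne a}p_{ax}(c_{ax}-1+2\gamma)\le(k-1)\gamma^2 .
\end{equation}
Put $y_x=1-c_{ax}\ge p_{ax}$, $J=\{x\ne a:y_x<2\gamma\}$, and $j=|J|$. The left side of \eqref{eq:row} is at most
\[
\sum_{x\in J}y_x(2\gamma-y_x)=j\gamma^2-\sum_{x\in J}(y_x-\gamma)^2 .
\]
This proves the claim if $j\le k-1$. Let $j\ge k$. Since $k\ge1+\sqrt k$, we have $1-\gamma\ge\sqrt k\,\gamma$. By \eqref{eq:constraints},
\[
\sum_{x\in J}(y_x-\gamma)\ge(j-k)(1-\gamma)+(1+d-k\gamma)\ge(j-k+1)\sqrt k\,\gamma .
\]
The Cauchy--Schwarz inequality and $k(j-k+1)\ge j$ now give
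\[
\sum_{x\in J}(y_x-\gamma)^2\ge\frac{k(j-k+1)^2\gamma^2}{j}\ge(j-k+1)\gamma^2 ,
\]
which proves \eqref{eq:row}. Since $1-V=((k-1)^2+d)/n$, averaging \eqref{eq:row} over $a$ and using \eqref{eq:switch} yields
\[
\cV_2\le F(d,\gamma):=(1-2\gamma)\frac{(k-1)^2+d}{n}+(k-1)\gamma^2 .
\]

\emph{Step 3: the choice of $\gamma$.} Note that $1/\sqrt k<1-1/k$. If $1/\sqrt k\le d<1-1/k$, take $\gamma=1/k$. Because $((k-1)^2+d)/n<1-1/k$,
\[
F(d,1/k)<(1-2/k)(1-1/k)+(k-1)/k^2=(1-1/k)^2 .
\]
If $0\le d\le1/\sqrt k$, take $\gamma=(1+d)/(k+\sqrt k)$. Then $F$ is a quadratic in $d$ with leading coefficient
\[
\frac{k-1}{(k+\sqrt k)^2}-\frac{2}{n(k+\sqrt k)},
\]
which is positive since $k-1\ge2$ and $n>k+\sqrt k$. It suffices to check the two endpoints. At $d=1/\sqrt k$ we have $\gamma=1/k$, which was just treated. At $d=0$, write $m=\sqrt k$, so that $n=m^4-m^2+1$. Then
\[
F=\frac{(m+2)(m-1)(m^2-1)^2}{m(m+1)n}+\frac{m-1}{m^2(m+1)},
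\]
and expanding gives
\[
(1-1/k)^2-F=\frac{(m-1)(2m^3-2m-1)}{m^4(m+1)n}>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} The inequality follows from \eqref{eq:bench} and Lemma~\ref{lem:split}. If $n=2$, every list structure is a mixture, and Lemma~\ref{lem:efficient}(a) applies. If $n\ge3$, a mixture gives $\cV_2\le(1-1/n)/4$. Place the states on a cycle, and give each adjacent pair weight $1/2$. Lemma~\ref{lem:efficient}(b) with $k=2$ gives the larger value $\cV_2=1/4$.

\emph{Part 2.} Lemma~\ref{lem:poly} gives the upper bound on $1-M_i(n)$. Together with \eqref{eq:B} and $\kappa_2=2$, it also gives the claims about $M_2$. It remains to show that every $\pi$ satisfies
\begin{equation}\label{eq:shortfall}
V+1-\oV_i\ge0.97\,n^{-r}.
\end{equation}
By Lemma~\ref{lem:split} and the monotonicity of $\oV_i$, we may assume that $\pi$ is a list structure and that $i=2h+1$. Put $t=n^hV^{h+1}$, so that $V=t^{1-r}n^{-r}$. If $t\ge1$, we are done.

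Let $t<1$, and put $u=1-t$. By \eqref{eq:comp}, $\oV_{h+1}\le t$. The right side of \eqref{eq:error} is decreasing in $\oV_j$, so taking $j=h+1$ gives $1-\oV_i\ge u^{1+r}(nt)^{-r}$. Since $t^r\le1-ru$,
\[
n^r(V+1-\oV_i)\ge\frac{1-u+u^{1+r}}{t^r}\ge1-\frac{u(1-r-u^r)}{1-ru}.
\]
This is at least one if $u^r\ge1-r$. Otherwise $u<1-r$, so $1-ru\ge3/4$. Maximizing over $u$ gives
\[
u(1-r-u^r)\le\frac{r(1-r)}{1+r}\left(\frac{1-r}{1+r}\right)^{1/r}\le\frac16\cdot\frac19 .
\]
The last step holds because both factors decrease on $[1/2,1)$: the derivative of the first has the sign of $1-2r-r^2$, and the logarithm of the second is $-2(1+r^2/3+r^4/5+\cdots)$. Hence $n^r(V+1-\oV_i)\ge79/81>0.97$.

\emph{Part 3.} By Lemma~\ref{lem:efficient}(b), a plane structure attains all the stated bounds. We next show that $\cV_2<(1-1/k)^2$ unless $V=1/k$.

If $V<1/k$, this follows from \eqref{eq:small}, because $V(nV-1)$ is strictly increasing for $V\ge1/n$ and equals $(1-1/k)^2$ at $1/k$. If $1/k<V\le k/n$, it is Lemma~\ref{lem:window}. If $V>k/n$, it follows from \eqref{eq:B}, because $G$ is strictly decreasing for $V\ge1/\sqrt n$, $k/n>1/\sqrt n$, and
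\[
G(k/n)=G(1/k)=(1-1/k)^2 .
\]

If $V=1/k$, then \eqref{eq:B} gives $\cV_2\le(1-1/k)^2$. Equality forces equality in \eqref{eq:error} for $\pi^*$ with $(i,j)=(2,1)$. By Lemma~\ref{lem:error}, the lists of $\pi^*$ have size $k$ and equal weight, and cover each pair exactly once. Thus $\pi^*$ is a plane structure, and $\pi=\pi^*$ by Lemma~\ref{lem:split}.

Finally, let $V\ge1/k$, so that $\rho\le1/k$, and let $l=i-1\ge2$. Since $V=1/(1+(n-1)\rho)$, the right side of \eqref{eq:rho} equals
\[
g(\rho)=\frac{(n-1)\rho\,(1-\rho^l)}{1+(n-1)\rho}.
\]
For $0<\rho\le1/k$,
\[
\frac{\rho g'(\rho)}{g(\rho)}=\frac1{1+(n-1)\rho}-\frac{l\rho^l}{1-\rho^l}
\ge\frac1k-\frac{l}{k^l-1}\ge\frac1k-\frac2{k^2-1}>0 .
\]
As $g(0)=0$, we conclude that $\cV_i\le g(1/k)=(1-1/k)(1-k^{1-i})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
\emph{Part 1.} Order the prior probabilities as $\mu_1\ge\dots\ge\mu_n$, and let $L=V+1-\oV_i$ under this prior. Lowering the weights of states raises neither the largest weighted probability of success from one signal nor the smallest weighted probability of error from $i$ signals. Lower the first $j$ weights to $\mu_j$ and the others to zero. Inequality \eqref{eq:shortfall} for $j$ states, which is trivial for $j=1$, gives $L\ge0.97\,\mu_j\,j^{1-r}$. Therefore
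\[
0.97=0.97\sum_{j=1}^n\mu_j\le L\sum_{j=1}^nj^{r-1}\le L\,n^r/r .
\]
The claim follows because \eqref{eq:bench} holds under every prior.

\emph{Part 2.} Use the blocks of Lemma~\ref{lem:poly} with $h=\lfloor i/2\rfloor$, and let every signal identify the block. If $q<i!+2$, let it reveal the state. In any other block, represent $\mathbb F_q$ by $\{0,\dots,q-1\}$. Let $Z$ be the set of multiples of $i!$ in $[1,q-2]$, and put $N=|Z|=\Theta(q)$. In a state $f$ with top coefficient $c$, the signal is $(z,f(z))$ with probability $N^{-1}e^{-\eta(c-z)^2}$ for each $z\in Z$, where $\eta>0$ is small. With the remaining probability $b_\eta(c)$, it is blank.

As $\eta\to0$, the ratio $b_\eta(c)/\eta$ tends to $N^{-1}\sum_{z\in Z}(c-z)^2$. This function is strictly convex, so its maximizers on $\{0,\dots,q-1\}$ lie in $\{0,q-1\}$.

Fix any equilibrium. Consider an agent $j\le i$ whose predecessors have received no blank and fewer than $h$ distinct points, and suppose that their actions have disclosed their signals. She chooses a polynomial consistent with all evaluations so far, and every top coefficient occurs among these polynomials. If her signal is blank and $\eta$ is small enough, she chooses top coefficient $0$ or $q-1$. Otherwise her posterior on them is proportional to $\exp(-\eta\sum_{l\le j}(c-z_l)^2)$. She then chooses top coefficient $(z_1+\dots+z_j)/j$, which is an integer in $[1,q-2]$. Her action thus discloses her signal. By induction, unless a blank occurs, signals are disclosed until $h$ distinct points are public or agent $i$ has moved.

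Suppose that agent $\tau\le i$ supplies the $h$-th distinct point, with no earlier blank, and condition on the first $\tau$ actions. We use the standard imitation argument \citep[see][]{ADLO}. A later agent could choose the true state when her point lies outside these $h$ points, and copy her predecessor otherwise. Her equilibrium error probability is therefore at most $h/N+O(\eta)$ times that of her predecessor. So agent $i$ errs with conditional probability at most $(h/N)^{i-\tau}+O(\eta)$.

Now average over histories in the block. Up to $O(\eta)$, the error of agent $i$ is at most the probability that $i$ uniform draws from $Z$ take at most $h$ values. By the count in \eqref{eq:stirling}, this probability is $O(q^{h-i})$. The stand-alone payoff in the block is $q^{-h}+O(\eta)$. The $O(\eta)$ terms are uniform over equilibria, and we choose $\eta$, depending on $n$, so that their total is below $1/n$.

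Each block then contributes at most $q+O(q^{2h+1-i})$ to $n(V+1-V_i)$. This is $O(q)$ for even $i$ and $q+O(1)$ for odd $i$. Summing over blocks as in Lemma~\ref{lem:poly} completes the proof.
\end{proof}

\end{document}
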